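# Linear-Time Maximum Flow in Undirected Planar Graphs with Subpolynomial Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a simple undirected graph on $n$ nodes with return edge $e=st$, and suppose that $G\backslash e$ is planar. The nodes $s$ and $t$ need not share a face. It is shown that, for integer capacities at most $U\le n^{O(1)}$, a maximum flow and a minimum cut can be computed deterministically in $O(n+n\log U\log\log n/w)$ time on a random-access machine with words of $w\ge\log n$ bits. The time is therefore linear whenever $U\le n^{O(1/\log\log n)}$. It is linear for all polynomially bounded capacities if $w\ge\log n\log\log n$. The best previous bound in these ranges was $O(n\log\log n)$. The main tool is an algorithm, linear under the same assumptions, for the boundary distances of a plane graph of polylogarithmic size.

*Key words:* Maximum flow, Minimum cut, Planar graphs, Linear time, Word RAM

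## 1. Introduction

An instance of the maximum-flow problem is written $(G,e,u)$. Here $G$ is a simple undirected graph on $n$ nodes, $u$ is a vector of nonnegative capacities, and $e=st$ is the *return* edge, which joins the source to the sink and has capacity zero.

If $G$ itself is planar, then $s$ and $t$ share a face of $G\backslash e$. This case goes back to Ford and Fulkerson [7]. Hassin [9] reduced it to one shortest-path computation in the dual, which takes $O(n)$ time by Henzinger, Klein, Rao, and Subramanian [11]. Wagner [22] extended the $O(n)$ bound to graphs in which no $K_{3,3}$ minor contains $e$.

These results leave out the ordinary planar problem, in which only $G\backslash e$ is planar. For example, if $s$ and $t$ are distant interior nodes of a grid, then $e$ lies in a $K_{3,3}$ minor. For this problem, Itai and Shiloach [14] gave an $O(n^2\log n)$ algorithm. Reif [21] found a minimum cut in $O(n\log^2n)$ time, and Hassin and Johnson [10] recovered a flow within the same bound. Frederickson [8] reached $O(n\log n)$, and Italiano, Nussbaum, Sankowski, and Wulff-Nilsen [15] reached $O(n\log\log n)$. Linear time is known for unit capacities, and hence for capacities bounded by a constant; see Eisenstat and Klein [5]. Near-linear bounds are available for directed planar graphs [1], for some graphs with excluded minors [2], and, with polynomially bounded integer capacities, for all graphs [23].

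This paper obtains linear time for the ordinary planar problem over a much larger range of capacities. The machine has words of $w\ge\log n$ bits and performs arithmetic, shifts, Boolean operations, and memory accesses in constant time. Capacities are integers at most $U\le n^{O(1)}$. Put
$$\tau:=1+\frac{\log U\,\log\log n}{w}.$$
The main result, Theorem 2, is a deterministic $O(\tau n)$-time algorithm. Thus, capacities of up to $O(w/\log\log n)$ bits can be handled in optimal time. Linear time for arbitrary real capacities is not proved.

The algorithm follows [15] in dividing the dual into pieces and tabulating the distances between the boundary nodes of each piece. The factor $\log\log n$ occurs twice there: in making the tables, and in finishing Reif's recursion. Tabulating the behavior of very small graphs does not by itself remove either occurrence. The graphs that can be tabulated have fewer than $\log n$ edges, whereas the pieces must have a large power of $\log n$.

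To cross this gap, the contraction method of Das, Kipouridis, Probst Gutenberg, and Wulff-Nilsen [4] for multiple-source shortest paths [17] is made to branch $(\log n)^{\Omega(1)}$ ways at the cost of one linear pass. Reif's recursion is also recast in terms of distances alone, so that one splitting procedure, applied four times, completes it. Chang, Krauthgamer, and Tan [3] earlier combined table lookup with pieces of growing size to obtain approximate minimum cuts. The algorithms here are exact.

Section 2 gives the graph decompositions, and Section 3 gives the table-lookup algorithm. Sections 4 and 5 solve two shortest-path problems. Section 6 derives the maximum-flow algorithm, and Section 7 comments on larger capacities.

Throughout, logarithms have base two, $n$ exceeds a suitable constant, and
$$r:=\lfloor(\log n)^{1/5}\rfloor .$$
The quantities $n$, $r$, and $\tau$ always refer to the original instance.

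## 2. Graph decomposition

A *disc graph* is a connected undirected graph with nonnegative integer edge lengths, embedded in a closed disc, together with a list of *terminals*. The terminals lie on the boundary circle in the listed cyclic order, and consecutive repetitions are allowed. Distance is denoted by $d$. The *table* of a disc graph is the matrix of distances between its terminals.

A disc graph is *normal* if it is simple, has maximum degree at most three, and has distinct terminals of degree one. A disc graph can be made normal in linear time without changing its table. Discard loops and redundant parallel edges, move each terminal to the end of a new pendant edge of length zero, and expand nodes of large degree into paths of length zero.

Three known results are needed. The first is from [11].

LEMMA 1. *In a planar directed graph with nonnegative lengths, a shortest-path tree can be found in linear time.* □

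Lemma 1 also permits several terminals of a disc graph to act as sources, each with its own initial label. One shifts the labels to be nonnegative and adds a common source outside the disc.

The second result follows from the divisions with few holes of Klein, Mozes, and Sommer [18], by triangulating and afterwards discarding the added edges. Given a partition of the edges into *pieces*, a *boundary node* is a node belonging to more than one piece.

LEMMA 2. *Let $H$ be a normal disc graph with $m\ge\rho$ edges, where $\rho$ exceeds a suitable constant. In $O(m)$ time, its edges can be partitioned into $O(m/\rho)$ pieces, each with $O(\rho)$ edges and $O(\sqrt\rho)$ boundary nodes. The boundary nodes of each piece lie on $O(1)$ specified faces of that piece.* □

Such a partition is a *$\rho$-division*.

The third result is the implementation of Dijkstra's algorithm by Fakcharoenphol and Rao [6], used with the range-minimum structure of Kaplan, Mozes, Nussbaum, and Sharir [16]. That structure can be built without reading the whole table.

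LEMMA 3. *Suppose that the tables of some disc graphs, having $N$ terminals in all, are stored with constant-time access, and that each terminal is named by a node. Form the graph on these nodes having one edge for each table entry. Given sources with initial labels, the distance to every node, and a source attaining it, can be found in $O(N\log^3N)$ time.* □

A sublist of the terminals of a disc graph is again a list of terminals. Hence Lemma 3 applies to an induced subgraph, with $N$ counting only the terminals retained.

Given a $\rho$-division and a set $Z$ of terminals, call the boundary nodes and the members of $Z$ *hubs*. The next lemma brings the pieces into the form required by Lemma 3. Its treatment of two faces is adapted from Mozes and Wulff-Nilsen [20].

LEMMA 4. *Let $H$ be as in Lemma 2. In $O(m)$ time, one can construct disc graphs, each with $O(\rho)$ edges, whose terminals are named by hubs and whose lengths are zero or lengths of $H$, such that the following hold.*

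(i) *They have $O(m)$ edges and $O(m/\sqrt\rho+|Z|)$ terminals in all. Their tables have $O\big(m+\sum_Q|Z\cap V(Q)|^2\big)$ entries, where $Q$ ranges over the pieces.*

(ii) *Let $K$ be the graph formed from their tables, and let $W$ be a set of hubs. The distance between two nodes of $K[W]$ is at least their distance in $H$. Equality holds if some shortest path between them in $H$ has all its hubs in $W$.*

*Proof.* Treat each component $Q'$ of each piece separately. The members of $Z$ in $Q'$ lie on its outer face, so its hubs lie on $O(1)$ faces. Assign each hub to one such face, and represent it by the end of a pendant edge of length zero drawn into that face.

For each of these faces, take a copy of $Q'$ with that face outside. This disc graph gives the distances in $Q'$ between the hubs assigned to the face.

For each pair of these faces, draw $Q'$ in an annulus with the two sets of pendant ends on its two circles. Find a shortest path $P$ between a pendant end on one circle and a pendant end on the other. Cut the annulus along $P$, and glue three copies of the result in a row along the copies of $P$. This is a disc graph, and its walks project to walks of $Q'$ of equal length. A shortest path between any two pendant ends on opposite circles can be chosen to meet $P$ in at most one subpath. It then lifts to the three copies, starting in the middle one.

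Each component has been copied $O(1)$ times, which gives (i). Every edge of $K$ represents a walk in $H$. Conversely, a path between hubs splits at its hubs into subpaths, each lying in one component of one piece. This gives (ii). □

The graph $K$ is the *hub graph*. The following fact is well known; compare Li and Parter [19].

LEMMA 5. *Let $p$ and $v$ be nodes of a disc graph, and let $\theta$ be a number. The terminals $z$ with $d(z,v)-d(z,p)\ge\theta$ form a cyclic interval.*

*Proof.* Let $X$ be the set of all nodes satisfying the inequality. By the triangle inequality, a shortest path to $p$ from a node of $X$ stays in $X$. Likewise, a shortest path to $v$ from a node outside $X$ stays outside $X$. So $X$ and its complement induce connected subgraphs, when nonempty. Disjoint connected subgraphs cannot contain four terminals that alternate around the circle. □

The last decomposition replaces one disc graph by many, each of which serves an interval of sources.

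Let $H$ be a normal disc graph with positive lengths and terminals $z_1,\dots,z_k$. Choose some terminals as *samples*, and let $Z$ be the set of samples. Fix a division, and hence a set of hubs. A *gap* is an interval $[a,b]$ such that $z_a$ and $z_b$ are consecutive samples in the list.

A *dart* is an edge with a direction. A dart $(p,v)$ of length $\ell$ is *tight* for $z$ if $d(z,v)=d(z,p)+\ell$. By Lemma 5, the terminals for which a dart is tight form a cyclic interval.

A node is *steady* if some dart entering it is tight for every sample; fix one such dart. Following these darts backwards from a node $v$ decreases the distance from each sample. The process therefore ends at a node that is not steady, called the *anchor* of $v$. A node that is not steady is its own anchor.

An anchor is *calm* in the gap $[a,b]$ if some dart entering it is tight for both $z_a$ and $z_b$; again, fix one. A node is *kept* in a gap if it is a terminal, is a hub, or has an anchor that is not calm in that gap.

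Every node $v$ that is not kept now has a designated entering dart. These darts form a forest whose roots are the kept nodes. Let $\bar v$ be the root above $v$, and let $o(v)$ be the length of the forest path from $\bar v$ to $v$. For a kept node, $\bar v=v$ and $o(v)=0$.

Define $H_{ab}$ by contracting the forest. Every other edge $pv$, of length $\ell$, becomes an edge $\bar p\bar v$ of length $o(p)+\ell+o(v)$. Loops are deleted. Among parallel edges arising from the same piece, only a shortest is retained.

LEMMA 6. (i) *A node that is neither a terminal nor a hub is kept in at most four gaps.*

(ii) *The graph $H_{ab}$ is a disc graph with terminals $z_1,\dots,z_k$. The edges contributed by a piece can be computed within that piece, and their number is at most three times its number of kept nodes.*

(iii) *For $a\le i\le b$, the distances from $z_i$ to the terminals are the same in $H_{ab}$ as in $H$.*

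*Proof.* Suppose that an anchor $c$ is not calm in $[a,b]$. Either $c=z_a$, or some dart entering $c$ is tight for $z_a$ and not for $z_b$. The first possibility occurs in at most one gap. By the cyclic-interval property, the second occurs in at most one gap for each of the at most three darts. This proves (i).

A node that is not kept has all its edges in one piece. Hence its forest path stays in that piece. The contribution of a piece is a simple planar graph on its kept nodes. Contraction towards the roots preserves the embedding and the positions of the terminals. This proves (ii).

For (iii), fix $i\in[a,b]$.

*Claim:* Every dart of the forest is tight for $z_i$.

*Proof of Claim:* Let $v$ be a node that is not kept, and let $c$ be its anchor. Let $(p,c)$ be the dart that makes $c$ calm. Follow this dart and then the steady darts from $c$ to $v$, and let $\theta$ be the length of the resulting walk. All of its darts are tight for $z_a$ and $z_b$. Thus $d(z,v)-d(z,p)=\theta$ for $z\in\{z_a,z_b\}$.

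Since $c$ is not steady, $(p,c)$ is not tight for some sample $z'$. This sample lies outside the gap, and $d(z',v)-d(z',p)<\theta$. Lemma 5 now gives $d(z_i,v)-d(z_i,p)\ge\theta$. So every dart of the walk is tight for $z_i$. *End of Claim.*

Edges of $H_{ab}$ represent walks, so no distance decreases. For the converse, let $v\ne z_i$ be kept, and take a dart $(p,v)$, of length $\ell$, that is tight for $z_i$. Its edge is not in the forest, since the reverse dart is not tight. By the Claim,
$$d(z_i,v)=d(z_i,\bar p)+o(p)+\ell .$$
Thus $\bar p$ is closer to $z_i$ than $v$ is, and $H_{ab}$ has an edge $\bar pv$ of length at most $o(p)+\ell$. Induction on $d(z_i,v)$ completes the proof. □

## 3. A table-lookup algorithm

The lengths in a piece with $r$ edges may occupy many words, so they cannot serve directly as an address. They are instead read a few digits at a time. The finite automaton used for this purpose is of the standard kind for linear inequalities; see Wolper and Boigelot [24].

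A *local procedure* is a fixed deterministic algorithm of the following form. A call of *order* $q\ge2$ receives $O(q)$ labels of $O(\log q)$ bits each, and at most $q$ nonnegative integer *values*. It runs in time polynomial in $q$. It uses the values only by forming sums of at most $q^2$ of them, with repetition, and comparing such sums. Its output is a list of labels and sums.

PROPOSITION 1. *Fix a local procedure. After $O(n)$ preprocessing time, a call of order $q=O(r)$, with values at most $U(\log n)^{O(1)}$ and with $h$ output items, can be executed in $O(\tau(q+h))$ time.*

*Proof.* Round $q$ up to a power of two, and prepare separate lookup tables for each such power. All values and sums have at most $\beta=\log U+O(\log\log n)$ bits. Put $b:=\lceil\log n/(4q)\rceil$, and write each value with $T=\lceil\beta/b\rceil=O(q)$ digits of $b$ bits. The $j$th *slice* consists of the $j$th digits of all $q$ values. A slice has at most $\frac14\log n+q$ bits.

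*Forming the slices.* Pad $T$ to a power of two. Pack the $q\times T$ array of digits, row by row, into $O(1+q\beta/w)$ words, with a power of two of digits in each word. Transposing the array permutes the $O(\log q)$ bits of the index of a digit. It is therefore a product of $O(\log q)$ exchanges of two index bits.

Each exchange takes $O(1)$ operations per word, using precomputed masks. Indeed, it either shifts selected digits within each word, trades selected digits between pairs of words, or permutes whole words. Including packing and unpacking, the time is
$$O\big(q+(1+q\beta/w)\log q\big)=O(\tau q).$$
The reverse conversion has the same cost.

*Deciding the comparisons.* Put $L:=2q^2$, and let $\Lambda$ be the set of vectors $c\in\mathbb Z^q$ with $\|c\|_1\le L$. The *state* of an integer vector $x$ records, for every $c\in\Lambda$, the number $c\cdot x$ if $|c\cdot x|\le L$, and its sign otherwise. The state of the vector of values determines every comparison made by the procedure.

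A state is determined by the position of $x$ relative to the hyperplanes $c\cdot x=j$, where $c\in\Lambda$ and $j$ is an integer with $|j|\le L$. There are $g=2^{O(q\log q)}$ such hyperplanes. They divide $\mathbb R^q$ into at most $(2g+1)^q$ faces. Hence the number of states is $2^{O(q^2\log q)}=n^{o(1)}$.

For $y\in\{0,1\}^q$, the state of $2x+y$ is determined by $y$ and the state of $x$. This holds because $|c\cdot y|\le L$: if $|c\cdot x|>L$, then $c\cdot(2x+y)$ has the same sign and again exceeds $L$ in absolute value.

Enumerate and number the states by a search from the zero vector. Tabulate the effect of appending each possible slice to each state. The state of the input is then found with $T$ lookups, reading the most significant slice first.

*Producing the output.* For every list of input labels and every state, precompute the output labels and the coefficient vectors of the output sums. Group the sums into batches of $q$.

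Evaluate a batch by reading the least significant slice first. One lookup takes the input labels, the state, the batch number, an input slice, and $q$ carries. It returns an output slice and the next carries. Each carry is at most $q^2$, so the address has $(\frac14+o(1))\log n$ bits. Finally, convert the output slices into numbers. A batch costs $O(\tau q)$.

All lookup tables have $n^{1/4+o(1)}$ entries, and each entry can be computed in $n^{o(1)}$ time. □

In particular, any $h$ entries forming whole rows, or a diagonal, of the table of a normal disc graph with $m=O(r)$ edges can be found in $O(\tau(m+h))$ time. Only finitely many local procedures are used below. Their preprocessing is done once and is omitted from the statements.

## 4. The Distance-Table Problem

The *Distance-Table Problem* is to compute the table of a disc graph. Algorithm Table computes the rows indexed by an interval $[i,j]$, and it is first called with $[1,k]$. Put $D:=\lfloor r^{1/4}\rfloor$.

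```
algorithm table(H, [i,j]);
begin
  make H normal, and let m be its number of edges;
  if j - i ≤ 1 then compute the rows by Lemma 1 and return;
  if m < r then compute the rows by Proposition 1 and return;
  let C be the least power of two exceeding |V(H)|;
  replace every length ℓ by Cℓ + 1;
  choose samples dividing [i,j] into min{D, j - i} nearly equal gaps;
  compute an r-division and its hub graph;
  compute the distances from every sample to every hub;
  construct H_ab for all gaps [a,b];
  for each gap [a,b] do table(H_ab, [a,b]);
  divide the returned distances by C, rounding down;
end;
```

PROPOSITION 2. *Let $H$ be a disc graph with $m$ edges and $k$ terminals, where $m+k\le(\log n)^{O(1)}$ and all lengths are $O(U)$. Algorithm Table computes its table in $O(\tau(m+k^2))$ time.*

*Proof.* The change of lengths makes them positive. The final division undoes it, since a simple path has fewer than $C$ edges. Correctness then follows from Lemma 6(iii).

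The depth of the recursion is $O(1+\log k/\log D)=O(1)$. It will be seen that all sizes remain polylogarithmic. Each level multiplies the largest length by a polynomial in the size. Thus all values remain at most $U(\log n)^{O(1)}$, as Proposition 1 requires.

Consider a call with $m\ge r$ edges and $p\le D$ gaps. Every piece has $O(\sqrt r)$ hubs, and the hub graph has $O(m/\sqrt r)$ terminals in all. Its tables have $O(m)$ entries. By Proposition 1, they can be computed in $O(\tau m)$ time.

By Lemma 3, the distances from all samples to all hubs take time
$$O\big(D\,(m/\sqrt r)\log^3m\big)=O(m),$$
because $\log m=O(\log\log n)$.

Next, make one local call for each piece $Q$. Its values are the $O(r)$ lengths in $Q$ and the $O(D\sqrt r)$ distances from samples to hubs of $Q$. The distance from a sample $z$ to a node $v$ of $Q$ is the minimum of $d(z,h)+d_Q(h,v)$ over the hubs $h$ of $Q$. The call can therefore determine, for every dart of $Q$, the samples for which it is tight. These samples form a cyclic interval, so the output has $O(1)$ labels per dart. The total time is $O(\tau m)$.

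From these intervals, the steady nodes and all anchors are found in $O(m)$ time. The proof of Lemma 6(i) gives at most four candidate gaps in which an anchor may fail to be calm, and each is tested in constant time. Every node inherits the resulting list from its anchor.

Make a second local call for each piece, supplying the lengths, the intervals, the steady darts, these lists, and marks for terminals and hubs. This is $O(r)$ data. By Lemma 6(ii), the call can output the contribution of the piece to every $H_{ab}$. It also outputs the inherited order of the edges around each node. At a boundary node, at most three such lists are concatenated.

By Lemma 6, the total size of the graphs $H_{ab}$ is
$$O\big(m+p(k+m/\sqrt r)\big)=O(m+pk).$$
They are therefore constructed in $O(\tau(m+pk))$ time.

At any level, the intervals have disjoint interiors, so there are at most $k$ of them. If the graphs at one level have total size $S$, those at the next have total size $O(S+k^2)$. Since the depth is bounded, every level has total size $O(m+k^2)$, where $m$ now refers to the first call. The base cases, and the $O(k^2)$ distances returned at each level, fit within the stated bound. □

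## 5. The Nested-Pairs Problem

Let $H$ be a disc graph whose terminals, in cyclic order, are
$$x_1,\dots,x_k,y_k,\dots,y_1 .$$
Put $M(i,j):=d(x_i,y_j)$. The *Nested-Pairs Problem* is to compute $M(i,i)$ for every $i$. It may be assumed that $H$ is normal and, after doubling, that all lengths are even.

If $i\le i'$ and $j\le j'$, then every $x_iy_{j'}$-path meets every $x_{i'}y_j$-path. Exchanging their ends gives the Monge inequality
$$M(i,j)+M(i',j')\le M(i,j')+M(i',j). \tag{1}$$

Let $I$ be a set of indices containing $1$ and $k$. As before, a *gap* is an interval $[h,h']$ between consecutive members of $I$. For such a gap, put $g(j):=M(h,j)-M(h',j)$. By (1), $g$ is nondecreasing. The gap is *flat* if $g(h)=g(h')$. A *block* is a maximal run of members of $I$ joined by flat gaps.

Define *offsets* by $a_1:=0$ and, for each gap,
$$a_{h'}:=a_h+\tfrac12\big(g(h)+g(h')\big).$$
They depend only on the *corner entries* $M(i,j)$, $i,j\in\{h,h'\}$, of the gaps. They are dual prices for the diagonal assignment in a Monge matrix; compare Hoffman [12].

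For a node $v$, let
$$\phi(v):=\min_{l\in I}\big(a_l+d(x_l,v)\big),$$
and let the *owner* of $v$ be any index attaining the minimum. For a gap $[h,h']$ that is not flat, let $W(h,h')$ be the set of nodes whose owner lies in the block of $h$ or in the block of $h'$.

LEMMA 7. *Let $[h,h']$ be a gap, and let $i,j\in[h,h']$.*

(i) *If the gap is flat, then $M(h,j)=\phi(y_j)-a_h$ and $M(i,j)=M(i,h)+M(h,j)-M(h,h)$.*

(ii) *If the gap is not flat, then there is a shortest $x_iy_j$-path that lies in $W(h,h')$ for every choice of owners.*

(iii) *Every node belongs to at most two of the sets $W(h,h')$.*

*Proof.* For any gap $[l,l']$, its function $g$, and any index $c$,
$$\big(a_l+M(l,c)\big)-\big(a_{l'}+M(l',c)\big)=g(c)-\tfrac12\big(g(l)+g(l')\big). \tag{2}$$
This is nonnegative for $c\ge l'$ and nonpositive for $c\le l$. In both cases it is nonzero if the gap is not flat. Consequently, for $l,c\in I$,
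$$a_l+M(l,c)\ge a_c+M(c,c), \tag{3}$$
with strict inequality if $l$ and $c$ lie in different blocks.

Suppose that $[h,h']$ is flat. For this gap, (2) vanishes at $c=j$. The signs for the other gaps then show that $h$ attains $\phi(y_j)$. Also, the two functions $M(h,\cdot)-M(i,\cdot)$ and $M(i,\cdot)-M(h',\cdot)$ are nondecreasing, and their sum is constant on $[h,h']$. Both are therefore constant there. This proves (i).

Suppose that $[h,h']$ is not flat. Take shortest paths $P$ from $x_h$ to $y_h$ and $P'$ from $x_{h'}$ to $y_{h'}$. They are disjoint, for otherwise exchanging their ends would give equality in (1). Let $R$ be the closed part of the disc between them. It contains $x_i$ and $y_j$. An excursion from $R$ begins and ends on the same one of $P$ and $P'$, and it can be replaced by a subpath of that path. Thus $R$ contains a shortest $x_iy_j$-path.

Let $v$ be a node in $R$, with owner $l$. By symmetry, assume $l\le h$. A shortest $x_lv$-path meets $P$, say at $z$. Since $l$ attains $\phi(v)$,
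$$a_l+d(x_l,z)\le a_h+d(x_h,z).$$
Continuing along $P$ gives $a_l+M(l,h)\le a_h+M(h,h)$. By (3), $l$ lies in the block of $h$. This proves (ii).

Part (iii) holds because a block borders at most two gaps that are not flat. □

Flatness is unchanged when the roles of the $x_i$ and the $y_i$ are exchanged. So a second computation, with the $y_l$ as sources, supplies the numbers $M(i,h)$ in (i). Call the two computations together a *sweep*. After a sweep, any entry within a flat gap is available in constant time.

```
algorithm split(H, ρ);
begin
  compute a ρ-division of H, which has m edges;
  if k² ≤ m then J := {1, ..., k}
  else J := {1, k} together with a suitable residue class modulo ρ;
  compute the hub graph for Z := {x_j, y_j : j in J};
  I := {1, k}; compute its corner entries in the hub graph;
  while I ≠ J do
    begin
      perform a sweep for I in the hub graph;
      in each gap having members of J in its interior,
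        add the median such member to I,
        and compute the corner entries of the two new gaps;
    end;
  if k² ≤ m then return the diagonal entries;
  perform a sweep for J in H;
  compute the diagonal entries in all flat gaps;
  for each other gap [h,h'] do
    output the component of H[W(h,h')] containing x_h,
    with the pairs indexed by [h,h'];
end;
```

PROPOSITION 3. *Let $\rho\le(\log n)^{O(1)}$ exceed the constant of Lemma 2. Suppose that $H$ has $m\ge\rho$ edges, that its lengths are $O(U)$, and that $\log^4m=O(\sqrt\rho)$. In $O(\tau m)$ time, Algorithm Split reduces the Nested-Pairs Problem on $H$ to instances of total size $O(m)$, each with at most $\rho+1$ pairs. If $k^2\le m$, it solves the problem completely.*

*Proof.* First, the residue class is specified. Let $c(Q,\sigma)$ count the terminals in the piece $Q$ whose index is congruent to $\sigma$ modulo $\rho$. Each terminal lies in one piece, and $c(Q,\sigma)=O(\rho)$. Hence
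$$\sum_\sigma\sum_Qc(Q,\sigma)^2=O(\rho k).$$
Choose $\sigma$ so that the inner sum is $O(k)$. The nonzero counts, and thus such a residue, can be found in $O(m)$ time.

For either definition of $J$, Lemma 4 now gives tables with $O(m)$ entries and $N=O(m/\sqrt\rho)$ terminals. By Proposition 2, the hub graph is computed in $O(\tau m)$ time.

The **while** loop is executed $O(\log m)$ times. A sweep in the hub graph costs $O(N\log^3N)$, and it gives correct distances and valid owners for all hubs. In a flat gap, the new corner entries follow from Lemma 7(i).

In any other gap $[h,h']$, let $c$ be the new index. Apply Lemma 3 from each of $x_h$, $x_c$, and $x_{h'}$, using only the hubs in $W(h,h')$. Lemmas 4(ii) and 7(ii) show that the required entries are obtained exactly. By Lemma 7(iii), the restricted terminal lists have total length at most $2N$. They are formed by one scan of the original lists. Thus the whole loop takes $O(N\log^4m)=O(m)$ time.

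The last sweep takes $O(m)$ time by Lemma 1. By Lemma 7(ii), each output graph contains all the terminals of its gap and preserves their required distances. By Lemma 7(iii), each edge occurs in at most two output graphs. □

THEOREM 1. *The Nested-Pairs Problem on a disc graph with $O(n)$ edges and terminals, and with integer lengths at most $U\le n^{O(1)}$, can be solved in $O(\tau n)$ time.*

*Proof.* A *round* with parameter $\rho$ applies Algorithm Split to every current instance having at least $(\rho+1)^2$ edges. After one round, every instance that is still this large has at most $\rho+1$ pairs. A second round solves all such instances completely. So two rounds leave only instances with fewer than $(\rho+1)^2$ edges.

Perform two rounds with $\rho=\lceil\log n\rceil^8$. The hypothesis $\log^4m=O(\sqrt\rho)$ holds, and the remaining instances have polylogarithmic size.

Then perform two rounds with $\rho=\lfloor\sqrt r\rfloor$. The hypothesis holds again, since now $\log m=O(\log\log n)$. The remaining instances have $O(r)$ edges and are solved by Proposition 1.

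Each of the four rounds multiplies the total size by at most a constant, and none increases a length. □

## 6. A Maximum-Flow Algorithm

The reduction below cuts the dual along a shortest path, as in [14] and [21]. The flow is read from a potential on the dual, as in [9] and [10].

THEOREM 2. *Let $(G,e,u)$ be an instance of the maximum-flow problem in which $G$ is a simple undirected graph on $n$ nodes, $G\backslash e$ is planar, and the capacities are integers at most $U\le n^{O(1)}$. On a random-access machine with words of $w\ge\log n$ bits, a maximum flow and a minimum cut can be found deterministically in*
$$O\Big(n+\frac{n\log U\,\log\log n}{w}\Big)$$
*time. In particular, the time is $O(n)$ if $U\le n^{O(1/\log\log n)}$ or if $w\ge\log n\log\log n$.*

*Proof.* It may be assumed that $G\backslash e$ is connected. Embed it in the sphere in linear time [13], and let $G^*$ be its dual, with capacities as lengths. The nodes $s$ and $t$ lie in faces $s^*$ and $t^*$ of $G^*$.

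(I) *Reduction to Nested Pairs*

Find a shortest path $P=p_1\cdots p_k$ in $G^*$ from a node on $s^*$ to a node on $t^*$. Remove small open discs around $s$ and $t$, leaving an annulus. Extend $P$ through $s^*$ and $t^*$ to the two circles, and cut along the resulting curve, duplicating the nodes and edges of $P$.

The result is a disc graph $H$ with $O(n)$ edges, in which $p_i$ has copies $x_i$ and $y_i$. It is connected, because every node can reach a copy of $P$ and the boundary walk of $s^*$ joins $x_1$ to $y_1$. Every other face of $G^*$, apart from $t^*$, is still bounded by a closed walk.

The pairs
$$(x_1,y_1),\ (x_1,y_2),\ (x_2,y_2),\ (x_2,y_3),\ \dots,\ (x_k,y_k)$$
are nested. By Theorem 1, all the numbers $M(i,i)$ and $M(i,i+1)$ can be found in $O(\tau n)$ time. Put $\lambda:=\min_iM(i,i)$.

An $x_iy_i$-path projects to a closed walk of $G^*$ that winds once around the annulus. The edges of $G\backslash e$ crossed by this walk contain an $st$-cut. Therefore no feasible flow has value greater than $\lambda$.

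(II) *Construction of a Potential*

Define $b_1:=0$ and
$$b_{i+1}:=b_i+M(i,i+1)-M(i+1,i+1).$$
By (1), the difference $\big(b_i+M(i,j)\big)-\big(b_{i+1}+M(i+1,j)\big)$ is nonnegative for $j\ge i+1$ and nonpositive for $j\le i$. Hence, for all $i$ and $j$,
$$b_i+M(i,j)\ge b_j+M(j,j)\ge b_j+\lambda. \tag{4}$$

By the triangle inequality, $|b_{i+1}-b_i|$ is at most the length of the edge $p_ip_{i+1}$. Since $P$ is a shortest path,
$$|b_i-b_j|\le d_{G^*}(p_i,p_j). \tag{5}$$
The right-hand side is at most the distance in $H$ between any copy of $p_i$ and any copy of $p_j$.

Give $x_i$ the label $b_i$ and $y_i$ the label $b_i+\lambda$. The labels of any two terminals then differ by at most their distance in $H$. For two terminals on the same side, this is (5). For $x_i$ and $y_j$, one direction is (4), and the other follows from (5) and $\lambda\ge0$.

Let $\pi(v)$ be the minimum, over all terminals $z$, of the label of $z$ plus $d(z,v)$. By Lemma 1, $\pi$ is computed in $O(n)$ time. It agrees with the labels on the terminals. Across any edge, it changes by at most the length of that edge.

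(III) *Recovery of the Flow*

For each edge of $G^*$, choose a direction $(p,v)$. Send $\pi(v)-\pi(p)$ units along the corresponding edge of $G\backslash e$, from the left of $(p,v)$ to its right; a negative amount is sent the other way. Here the ends of the edge are read in $H$. The two copies of an edge of $P$ give the same amount, since $\pi(y_i)-\pi(x_i)=\lambda$ for every $i$.

The capacities are respected. At a node other than $s$ and $t$, the differences are summed around a closed walk of $H$, so the net flow is zero. At $s$, they are summed along a walk between $x_1$ and $y_1$, so the net flow is $\pm\lambda$. After reversing the flow if necessary, it is feasible and has value $\lambda$. By (I), it is maximum.

The nodes reachable from $s$ in the residual graph give a minimum cut in $O(n)$ further time. □

## 7. Larger Capacities

The factor $\tau$ arises in one place: the conversion between values and slices in Proposition 1. Every other step takes $O(n)$ time in total for all polynomially bounded capacities. When $U=n^{\Theta(1)}$ and $w=\Theta(\log n)$, Theorem 2 matches the $O(n\log\log n)$ bound of [15] and does not improve it. Linear time in that case, for real capacities, and for directed planar graphs is not established here. Theorem 2 also does not contain the theorem of [22], which allows real capacities and some graphs for which $G\backslash e$ is nonplanar.

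## References

[1] Borradaile, G. and P. N. Klein. 2009. An $O(n\log n)$ algorithm for maximum $st$-flow in a directed planar graph. *Journal of the ACM* 56(2).

[2] Chambers, E. W. and D. Eppstein. 2013. Flows in one-crossing-minor-free graphs. *Journal of Graph Algorithms and Applications* 17, 201–220.

[3] Chang, H.-C., R. Krauthgamer, and Z. Tan. 2022. Almost-linear $\varepsilon$-emulators for planar graphs. *Proceedings of STOC 2022*.

[4] Das, D., E. Kipouridis, M. Probst Gutenberg, and C. Wulff-Nilsen. 2022. A simple algorithm for multiple-source shortest paths in planar digraphs. *Proceedings of SOSA 2022*.

[5] Eisenstat, D. and P. N. Klein. 2013. Linear-time algorithms for max flow and multiple-source shortest paths in unit-weight planar graphs. *Proceedings of STOC 2013*.

[6] Fakcharoenphol, J. and S. Rao. 2006. Planar graphs, negative weight edges, shortest paths, and near linear time. *Journal of Computer and System Sciences* 72, 868–889.

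[7] Ford, L. R. and D. R. Fulkerson. 1956. Maximal flow through a network. *Canadian Journal of Mathematics* 8, 399–404.

[8] Frederickson, G. N. 1987. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing* 16, 1004–1022.

[9] Hassin, R. 1981. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters* 13, 107.

[10] Hassin, R. and D. B. Johnson. 1985. An $O(n\log^2n)$ algorithm for maximum flow in undirected planar networks. *SIAM Journal on Computing* 14, 612–624.

[11] Henzinger, M. R., P. Klein, S. Rao, and S. Subramanian. 1997. Faster shortest-path algorithms for planar graphs. *Journal of Computer and System Sciences* 55, 3–23.

[12] Hoffman, A. J. 1963. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 317–327.

[13] Hopcroft, J. E. and R. E. Tarjan. 1974. Efficient planarity testing. *Journal of the ACM* 21, 549–568.

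[14] Itai, A. and Y. Shiloach. 1979. Maximum flow in planar networks. *SIAM Journal on Computing* 8, 135–150.

[15] Italiano, G. F., Y. Nussbaum, P. Sankowski, and C. Wulff-Nilsen. 2011. Improved algorithms for min cut and max flow in undirected planar graphs. *Proceedings of STOC 2011*.

[16] Kaplan, H., S. Mozes, Y. Nussbaum, and M. Sharir. 2017. Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications. *ACM Transactions on Algorithms* 13(2).

[17] Klein, P. N. 2005. Multiple-source shortest paths in planar graphs. *Proceedings of SODA 2005*.

[18] Klein, P. N., S. Mozes, and C. Sommer. 2013. Structured recursive separator decompositions for planar graphs in linear time. *Proceedings of STOC 2013*.

[19] Li, J. and M. Parter. 2019. Planar diameter via metric compression. *Proceedings of STOC 2019*.

[20] Mozes, S. and C. Wulff-Nilsen. 2010. Shortest paths in planar graphs with real lengths in $O(n\log^2n/\log\log n)$ time. *Proceedings of ESA 2010*.

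[21] Reif, J. H. 1983. Minimum $s$-$t$ cut of a planar undirected network in $O(n\log^2(n))$ time. *SIAM Journal on Computing* 12, 71–81.

[22] Wagner, D. K. 2008. $K_{3,3}$ minors and the maximum-flow problem. *Algorithmic Operations Research* 3, 30–42.

[23] Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.

[24] Wolper, P. and B. Boigelot. 2000. On the construction of automata from linear arithmetic constraints. *Proceedings of TACAS 2000*.
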